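# How Much of a Big World Is Ignored?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with $M$ memory states tries to guess which of $N$ states of the world is true, as in Leung (2020). I solve this problem asymptotically when each state $\omega$ has its own tell-tale signals, whose relative likelihood it raises by a factor $I_\omega$. The stakes (prior times utility) and the numbers $I_\omega-1$ are assumed comparable across states, and $N$, $M$ and $\theta M$ tend to infinity, where $\theta=\min_\omega(I_\omega-1)$. Optimal learning is then all-or-nothing. The decision maker learns one set of states with average accuracy tending to one, and never guesses any other state. This set asymptotically solves a knapsack problem in which state $\omega$ costs $\ln(\theta M)/(I_\omega-1)$ memory states. With a common factor $I$, its size is $(1+o(1))\min\{N,M,\theta M/\ln(\theta M)\}$. In particular, in the symmetric environment with $M=N$, the ignored share is $\max\{0,1-(I-1)/\ln N\}+o(1)$. The results cover all updating mechanisms, symmetric or not.

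**Keywords:** Learning, Bounded Memory, Ignorance, Consideration Sets, Disagreement

**JEL codes:** D83, D91

## 1 Introduction

People who face many possible explanations often weigh a few with care and never entertain the rest. Leung (2020) shows that bounded memory can make such ignorance optimal. How many explanations should be dropped, and which ones? How much memory is needed before ignorance, and the disagreement it causes, disappear?

The existing answers are qualitative. Proposition 5 of Leung (2020) shows that a state is ignored if its prior is small enough, and its proof uses a threshold that is exponentially small in the memory size $M$. Corollary 1 there rules out ignorance once $M$ is large enough. The revised version of that paper (Leung (2026), Section 5.2.2) studies $N=M$ equally likely states, each favoring its own signal by a factor $I$. When $I$ is below a threshold, the best *symmetric* mechanisms ignore some state. The argument leaves open whether an unrestricted optimum ignores states or merely treats them unequally.

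This paper settles that question for large $N$, provided $(I-1)N\to\infty$, and counts the ignored states. When $M=N$, every optimum ignores a share $\max\{0,1-(I-1)/\ln N\}+o(1)$ of the states. For fixed $I$ and general $M$, the relevant scale is
$$\bar M=\frac{N\ln N}{I-1},$$
as table 1 shows. For instance, when $M\approx N\sqrt{\ln N}$, the ratio $N/M$ vanishes and yet almost every state is ignored.

| $M/\bar M\to x$ | $x<1/2$ | $1/2<x<1$ | $x>1$ |
|---|---|---|---|
| Share of the Bayesian utility obtained | $x$ | $x$ | $1$ |
| Share of states ignored | $1-x$ | $1-x$ | $0$ |
| Can two such individuals with nearly uniform priors be bound to disagree? | Yes | No | No |

Table 1: Limits as $N,M\to\infty$ with symmetric signals and fixed $I$.

These results follow from a characterization that allows unequal priors, utilities and informativeness, within a constant factor. Each state has a price in memory. The decision maker buys an approximately most valuable affordable set of states, learns it almost perfectly on average, and ignores its complement exactly.

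Exact ignorance is the main difficulty. Bounds on utility, however tight, leave room for many further actions that are each taken with small probability. To exclude them, I combine a first-order condition with an inequality for stationary distributions that holds at every memory state.

Section 2 sets up the model. Section 3 constructs a mechanism for any large affordable set of states. Section 4 gives the matching lower bound and the results on ignorance and disagreement. Section 5 discusses earlier work and limitations. All proofs are in the appendix.

## 2 Model Setting

The state $\omega\in\Omega=\{1,\dots,N\}$ is drawn once, with prior $p^\omega$. In each period the decision maker (DM) takes an action $a\in\Omega$. He gets $u^\omega$ if $a=\omega$ and $0$ otherwise, and does not observe this payoff. He then sees a signal, drawn independently over time from a distribution $F^\omega$. Call $w_\omega=u^\omega p^\omega$ the *stake* of state $\omega$.

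**Assumption 1 (Tell-tale signals).** *There are a baseline distribution $F^0$, disjoint sets $S_1,\dots,S_N$ with $F^0(S_\omega)>0$, and numbers $\theta_\omega=I_\omega-1>0$ such that*
$$\frac{dF^\omega}{dF^0}=\frac{1+\theta_\omega\mathbf 1_{S_\omega}}{Z_\omega},\qquad Z_\omega=1+\theta_\omega F^0(S_\omega).$$

**Assumption 2 (Comparable states).** *Let $\theta=\min_\omega\theta_\omega$. For a constant $W\ge1$, and after rescaling utilities, $1\le w_\omega\le W$ and $\theta_\omega\le W\theta$ for all $\omega$.*

Both assumptions are maintained throughout.

**The symmetric environment.** Signals take values in $\Omega$, and all stakes equal $1$. In state $\omega$, signal $\omega$ has probability $I/(I+N-1)$ and every other signal has probability $1/(I+N-1)$. Example 3 of Leung (2026) is the case $N=3$. ♦

An *updating mechanism* has at most $M$ memory states, an initial memory state, a time-invariant and possibly random transition rule, and a deterministic decision rule. Its *behavior* is the array $P(a\mid\omega)$ of expected long-run frequencies of action $a$ in state $\omega$. Its *accuracy* in state $\omega$ is $\alpha_\omega=P(\omega\mid\omega)$, and its utility is $U=\sum_\omega w_\omega\alpha_\omega$. A Bayesian obtains $\sum_\omega w_\omega$.

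The supremum $U^*$ need not be attained. A mechanism is $\epsilon$-optimal if $U\ge U^*-\epsilon$.

**Definition 1.** *An optimal behavior is a limit of behaviors of $\epsilon$-optimal mechanisms as $\epsilon\to0$, with the environment and $M$ held fixed. It ignores state $a$ if $P(a\mid\omega)=0$ for all $\omega$. Its consideration set $C$ consists of the states that it does not ignore.*

This is the notion of ignorance in Proposition 5 of Leung (2020). It is stronger than the notion in his Proposition 6, where action probabilities only vanish as $N\to\infty$.

### 2.1 The price of a state

Put
$$B=\theta M,\qquad \beta=\frac{B}{\ln B},\qquad \kappa=\min\{N,M,\beta\},\qquad c_\omega=\frac{\theta}{\theta_\omega}\in[1/W,1].$$
For $A\subseteq\Omega$, write $w(A)$ and $c(A)$ for the sums of $w_\omega$ and $c_\omega$ over $A$.

**Definition 2.** *The price of state $\omega$ is $(\ln B)/\theta_\omega$. A set $A$ is affordable if $|A|\le M$ and its total price is at most $M$. The second condition is equivalent to $c(A)\le\beta$. The knapsack value is*
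$$\Gamma=\max\{w(A):A\text{ is affordable}\}.$$

Asymptotic statements refer to arbitrary sequences of environments with $W$ fixed and $N,M,B\to\infty$, and to arbitrary choices of optimal behavior. The number $\theta$ may vary along the sequence.

## 3 Small World

I first show that the DM can learn a large set of states whenever he can pay for it with a little memory to spare.

**Proposition 1.** *Fix $W$ and $\varepsilon,\delta\in(0,1)$. There is $K_0$ with the following property. If $A$ is a proper subset of $\Omega$ with $K_0\le|A|\le M$ and*
$$\sum_{\omega\in A}\frac{\ln|A|}{\theta_\omega}\le(1-\varepsilon)M,$$
*then some mechanism has $\alpha_\omega\ge1-\delta$ for all $\omega\in A$.*

The mechanism is a single ladder. The actions in $A$ sit at evenly spaced rungs. A tell-tale signal for $\omega$ pulls the DM one rung toward action $\omega$, with a strength that falls roughly in inverse proportion to the distance and is zero beyond a cutoff.

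The ladder lets states share memory. In the star mechanism of Leung (2020), each state has a private branch. A step reserved for one state contributes $\ln I$ to that state's log-likelihood ratio against the baseline. A step shared equally by $n$ states contributes $n\ln(1+(I-1)/n)$ in total, which increases to $I-1$. This is why prices involve $I-1$ rather than $\ln I$.

## 4 Big World

The next result shows that no mechanism can share memory more efficiently to first order. It also bounds the consideration set. It is not asymptotic.

**Proposition 2.** *Let $X=\sum_\omega c_\omega\alpha_\omega$. Every mechanism, and every limit of mechanisms, satisfies*
$$X\ln X\le B.\tag{1}$$
*Every optimal behavior also satisfies*
$$c(C)\left(2\ln X-\frac BX-\ln W\right)\le B.\tag{2}$$

Inequality (1) limits how much the DM learns. When it is nearly tight, the bracket in (2) is close to $\ln B$, and (2) limits how many actions he takes at all.

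The intuition for (2) is as follows. The DM can always linger longer, or less long, at the memory states where he takes action $a$. At an optimum, those memory states must therefore be far more likely in state $a$ than in a typical state that he learns. He could achieve this with evidence for $a$, which costs the full price of $a$. He could also use evidence against all the states that he learns, which many actions could share. The proof shows that the second route would take memory that an optimal DM has already spent.

Together, the two propositions give the main result.

**Proposition 3.** *As $N,M,B\to\infty$, we have $U^*=(1+o(1))\Gamma$. Moreover, the consideration set $C$ of any optimal behavior has the following properties.*

1. *It is asymptotically affordable: $|C|\le M$ and $c(C)\le(1+o(1))\beta$.*
2. *It asymptotically solves the knapsack problem: $w(C)=(1+o(1))\Gamma$.*
3. *It is learned almost perfectly on average: $|C|^{-1}\sum_{\omega\in C}\alpha_\omega\to1$.*

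With common informativeness, the consideration set is determined by a ranking and a count.

**Corollary 1.** *Suppose $\theta_\omega=\theta$ for all $\omega$. If an optimal behavior considers a state, it considers every state with a strictly higher stake. As $N,M,B\to\infty$, $|C|=(1+o(1))\kappa$.*

**Corollary 2.** *Consider the symmetric environment as $N\to\infty$.*

*(i) If $M=N$ and $(I-1)N\to\infty$, every optimal behavior ignores a share*
$$\max\Big\{0,\,1-\frac{I-1}{\ln N}\Big\}+o(1)$$
*of the states.*

*(ii) If $I$ is fixed, $M\to\infty$ and $M/\bar M\to x\in[0,\infty]$, then $|C|/N$ and $U^*/N$ both tend to $\min\{x,1\}$.*

*(iii) If $I$ is fixed, only $o(\bar M)$ of the memory sizes $M\ge\bar M$ admit an optimal behavior that ignores any state.*

Part (i) shows that both alternatives left open by Leung (2026) have a role. If $I$ is fixed, the DM ignores all but about $(I-1)N/\ln N$ states. If $I-1\ge\ln N$, an asymmetric ladder with one memory state per action learns almost all states.

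Parts (ii) and (iii) show how far Corollary 1 of Leung (2020) can be improved. Its memory threshold cannot be lowered below $(1-o(1))\bar M$. Above $\bar M$, ignorance disappears apart from a negligible number of memory sizes.

When informativeness differs, the DM trades it off against the stake through a simple index.

**Corollary 3.** *Let $N,M,B\to\infty$. Suppose every price is at least $1$ and $\Omega$ is not affordable. Add states in decreasing order of the index $w_\omega\theta_\omega$, and let $\lambda$ be the index of the first state that does not fit. For each fixed $\varepsilon>0$, an optimal behavior ignores only $o(\kappa)$ states with index above $(1+\varepsilon)\lambda$, and considers only $o(\kappa)$ states with index below $(1-\varepsilon)\lambda$.*

### 4.1 Disagreement driven by small differences in priors

Two individuals are *bound to disagree* if, when both use $\epsilon$-optimal mechanisms, their long-run frequency of agreement tends to $0$ in every state as $\epsilon\to0$. Their signals may be public or private. Corollary 5 of Leung (2020) obtains this outcome by making each individual's prior very small on the states that the other considers. Here arbitrarily close priors suffice, and there is a sharp memory threshold.

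**Corollary 4.** *Two individuals face the same signal structure, with $\theta_\omega=\theta$ for all $\omega$. Let $\kappa_1,\kappa_2$ be the values of $\kappa$ for their memory sizes $M_1,M_2$. Fix $\varepsilon>0$, and let $N$, $M_i$ and $\theta M_i$ tend to infinity.*

*(i) If $\kappa_1+\kappa_2\le(1-\varepsilon)N$ and their stakes rank the states strictly and in opposite orders, then they are bound to disagree for large $N$.*

*(ii) If $\kappa_1+\kappa_2\ge(1+\varepsilon)N$, then for any stakes satisfying Assumption 2, their optimal behaviors are both correct with frequency $1-o(1)$ in at least $(\varepsilon-o(1))N$ common states.*

For fixed $I$ and equal memory sizes, the threshold is $\bar M/2$.

## 5 Discussion and Conclusion

**Bounded memory.** Hellman and Cover (1970) solve the two-state problem. I use their device of making some memory states sticky, and their use of ladders. Wilson (2014) studies two states with a random deadline. Yakowitz (1974) constructs automata for several hypotheses, and Berg, Ordentlich and Shayevitz (2024) survey the area. The model and the questions about ignorance and disagreement are those of Leung (2020, 2026). I have not found a published count of the states that an optimal automaton ignores as $N$ grows.

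**Consideration sets.** Caplin, Dean and Leahy (2019) derive consideration sets from rational inattention. The first-order condition (A.8) below is analogous to theirs. Here the cost of attention is derived from the memory constraint, and it depends on how informative the signals are.

**Perturbed Markov chains.** Lemma A.2 belongs to a literature that controls stationary distributions through hitting times. The closest result I know is the entrywise bound of Thiede, Van Koten and Weare (2015). The sum rule in Lemma A.1 is a known extension of Foster's (1949) theorem, which I recall from Tetali (1999), and I include a proof. The present argument needs a one-sided bound, relative to an arbitrary memory state, whose coefficients sum to at most $M-1$.

**Limitations.** The characterization is asymptotic. It does not solve small cases such as $N=M=3$, or cases in which $\theta M$ stays bounded. I do not know whether the exceptional memory sizes in Corollary 2(iii) occur. The ladder may learn very slowly, which the long-run criterion does not penalize.

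Finally, Assumption 1 matters. For fixed $I$, the symmetric environment violates the uniform separation condition of Leung (2020), his Assumption 4′. The scale $N\ln N$ is therefore not claimed for environments that satisfy that condition. Which states are ignored when tell-tale signals overlap remains open.

## A Proofs

### A.1 Preliminaries

Treat $F^0$ as a fictitious state $0$ with no stake. The distributions $F^0,\dots,F^N$ have the same null sets, so irreducibility of the memory chain does not depend on the state. Let $\mathcal P$ be the closure of the set of arrays $(P(a\mid\omega))_{a\in\Omega,\,0\le\omega\le N}$ generated by irreducible mechanisms. It is compact.

Every mechanism's behavior lies in $\mathcal P$. To see this, delete unreachable memory states and add a reset to the initial memory state, with probability $\eta$ in each period. The new chain is irreducible. Its stationary distribution is the Abel average of the old chain's distributions, which tends to their long-run average as $\eta\to0$. Hence the optimal behaviors are exactly the maximizers of $U$ on $\mathcal P$.

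For an irreducible mechanism, let $q_{ij}(s)$ be the probability of moving from $i$ to $j$ after signal $s$. Put
$$q_{ij}=\int q_{ij}(s)\,dF^0,\qquad r^\omega_{ij}=\int_{S_\omega}q_{ij}(s)\,dF^0,\qquad\text{so that}\quad\sum_\omega r^\omega_{ij}\le q_{ij}.$$
The transition probabilities in state $\omega$ are $(q_{ij}+\theta_\omega r^\omega_{ij})/Z_\omega$. Let $\pi$ and $\mu^\omega$ be the stationary distributions in states $0$ and $\omega$. For every function $\varphi$ of the memory state,
$$\sum_{i,j}\mu^\omega_i\,(q_{ij}+\theta_\omega r^\omega_{ij})(\varphi_j-\varphi_i)=0.\tag{A.1}$$

### A.2 Proof of Proposition 1

Let $K=|A|$, $\bar c=c(A)/K$ and $\ell=M/K\ge1$. The hypothesis says that
$$\theta\ell\ge\frac{\bar c\ln K}{1-\varepsilon}.\tag{A.2}$$

*Ordering the states.* Label the states of $A$ as $1,\dots,K$ so that every partial sum of $c_k-\bar c$ lies in $[-1,1]$. To do so, append a state with $c_k<\bar c$ when the current sum is positive, and one with $c_k\ge\bar c$ otherwise. Such a state exists because the total is zero. The sum of $c_k-\bar c$ over any block of consecutive states is then at most $2$.

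*Target likelihoods.* Take action $k$ at memory state $m_k=\lceil k\ell\rceil$, and any action in $A$ elsewhere. Fix $b\ge2$ with $2\sum_{n\ge1}(1+n/2)^{-b}\le\delta/2$. Put $R=(2K/\delta)^{1/b}$ and
$$g_k(m)=\big(1+\min\{|m-m_k|/\ell,\,R\}\big)^{-b}.$$
Since $|m_j-m_k|\ge\lfloor|j-k|\ell\rfloor\ge|j-k|\ell/2$,
$$\sum_{j\ne k}g_k(m_j)\le\delta/2+KR^{-b}=\delta.\tag{A.3}$$

*Each step has enough capacity.* Fix the step between $m$ and $m+1$. Let
$$\rho_k=\frac{g_k(m+1)}{g_k(m)},\qquad x_k^+=\frac{(\rho_k-1)^+}{\theta_k},\qquad x_k^-=\frac{(1/\rho_k-1)^+}{\theta_k}.$$
I claim that $\sum_kx_k^+\le1$ and $\sum_kx_k^-\le1$ for large $K$.

Only states with $m_k\ge m+1$ contribute to the first sum. The $j$-th of these is at a distance $d\ge\max\{0,(j-1)\ell-1\}$ from $m+1$. Thus $\ell+d\ge\ell n_j$, where $n_j=\max\{1,j-1\}$. Its ratio equals $1$ if $j\ge R+2$. In all cases,
$$\rho_k-1\le e^{b/(\ell n_j)}-1\le\frac{e^{b/n_j}-1}{\ell}\le\frac1\ell\Big(\frac b{n_j}+\frac{b^2e^b}{n_j^2}\Big).$$
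The middle inequality uses convexity and $\ell\ge1$.

Write $c_{(j)}$ for the value of $c$ at this $j$-th state. Summation by parts and the block bound give
$$\sum_{j<R+2}\frac{c_{(j)}}{n_j}\le\bar c\,(\ln R+3)+2.$$
Now $b\ln R=\ln K+\ln(2/\delta)$ and $1/\theta_k=c_k/\theta$. So, for a constant $D$ depending only on $\delta$,
$$\sum_kx^+_k\le\frac{\bar c\ln K+D}{\theta\ell}\le(1-\varepsilon)\Big(1+\frac{DW}{\ln K}\Big),$$
by (A.2) and $\bar c\ge1/W$. This is at most $1$ for $K\ge K_0$. The same argument applies to $x^-$.

*The transition rule.* Complete $x^+$ and $x^-$ to probability vectors on $\Omega$ by placing their remaining mass on a state outside $A$. After a signal in $S_\omega$:

- move from $m$ to $m+1$ with probability $\eta_m^+x^+_\omega/F^0(S_\omega)$;
- move from $m+1$ to $m$ with probability $\eta^-_mx^-_\omega/F^0(S_\omega)$.

Otherwise stay. The numbers $\eta_m^\pm>0$ are taken small, and their ratios are free.

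In state $k\in A$, the two moves have probabilities $\eta^\pm_m(1+\theta_kx_k^\pm)/Z_k$. Their ratio is $\rho_k\eta_m^+/\eta_m^-$. Detailed balance gives $\mu^k_m\propto\sigma_mg_k(m)$, where $\sigma$ is a positive vector of our choice that does not depend on $k$.

Set $\sigma_m=1$ at $m_1,\dots,m_K$, and let $\sigma_m\to0$ elsewhere. By (A.3), every accuracy on $A$ has a limit of at least $1/(1+\delta)>1-\delta$. □

### A.3 Two lemmas on stationary distributions

Fix an irreducible mechanism with $n\le M$ memory states. Let $\tau(i,j)$ be the expected time to reach $j$ from $i$ under the baseline, with $\tau(j,j)=0$. For a reference memory state $z$, define
$$\Delta_{ij}=\tau(i,j)+\tau(j,z)-\tau(i,z).$$
This is nonnegative by the triangle inequality for hitting times. Write $(L\varphi)_i=\sum_jq_{ij}(\varphi_i-\varphi_j)$, and note that $\sum_i\pi_i(L\varphi)_i=0$.

**Lemma A.1.** *(i) Let $E$ be a nonempty set of memory states with $z\notin E$. Let $\varphi_i$ be the baseline probability of reaching $E$ before $z$ from $i$, and put $\gamma=\sum_{y\in E}\pi_y(L\varphi)_y$. Then $\gamma>0$, and $\varphi_j-\varphi_i\le\gamma\Delta_{ij}$ for all $i,j$.*

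*(ii) $\sum_{i,j}\pi_iq_{ij}\Delta_{ij}\le n-1$.*

*Proof.* The mean return time to $y$ is $1/\pi_y$, so $L\tau(\cdot,y)=1-\mathbf 1_y/\pi_y$. Hence $\varphi$ and $-\sum_y\pi_y(L\varphi)_y\,\tau(\cdot,y)$ have the same image under $L$, and they differ by a constant. That is,
$$\varphi_j-\varphi_i=\sum_y\pi_y(L\varphi)_y\,[\tau(i,y)-\tau(j,y)].\tag{A.4}$$
The function $L\varphi$ is nonnegative on $E$ and vanishes outside $E\cup\{z\}$. Therefore $\pi_z(L\varphi)_z=-\gamma$. Also $\gamma>0$, because $\varphi$ is not constant. Using $\tau(i,y)-\tau(j,y)\le\tau(i,j)$ for $y\in E$ in (A.4) gives (i).

For (ii), consider the electrical network with conductances $(\pi_kq_{kl}+\pi_lq_{lk})/2$ and effective resistances $\mathcal R_{ij}$. Apply (A.4) with $E=\{j\}$ and with $i$ in the role of $z$. This gives $1=\gamma[\tau(i,j)+\tau(j,i)]$. By stationarity and Dirichlet's principle,
$$\gamma=\sum_k\pi_k\varphi_k(L\varphi)_k=\tfrac12\sum_{k,l}\pi_kq_{kl}(\varphi_k-\varphi_l)^2\ge1/\mathcal R_{ij}.$$
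Thus $\tau(i,j)+\tau(j,i)\le\mathcal R_{ij}$.

Foster's theorem says that, in a connected network on $n$ vertices, the sum over edges of conductance times effective resistance is $n-1$. Consequently
$$\sum_{i,j}\pi_iq_{ij}[\tau(i,j)+\tau(j,i)]\le2(n-1).$$
The return-time formula gives $\sum_{i,j}\pi_iq_{ij}\tau(j,i)=\sum_i\pi_i(1/\pi_i-1)=n-1$. Stationarity gives $\sum_{i,j}\pi_iq_{ij}[\tau(j,z)-\tau(i,z)]=0$. Together these prove (ii). □

Now put $h^\omega_i=\mu^\omega_i/\pi_i$ and $H_\omega=\max_ih^\omega_i$.

**Lemma A.2.** *For every memory state $z$,*
$$\sum_{\omega\in\Omega}\frac1{\theta_\omega}\ln\frac{H_\omega}{h^\omega_z}\le M-1.$$

*Proof.* Fix $\omega$, write $h=h^\omega$, and let $v^\omega_i=\sum_j\pi_ir^\omega_{ij}\Delta_{ij}\ge0$. For $h_z<t\le H_\omega$, take $E=\{i:h_i\ge t\}$ in Lemma A.1(i). Equation (A.1) reads
$$\sum_i\pi_ih_i(L\varphi)_i=\theta_\omega\sum_{i,j}\pi_ih_ir^\omega_{ij}(\varphi_j-\varphi_i).$$
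The left side is at least $\gamma(t-h_z)$. On the right, terms with $i\in E$ are nonpositive because $\varphi_i=1$. Bounding the other terms by Lemma A.1(i) and dividing by $\gamma$ yields
$$t\le h_z+\theta_\omega\sum_{i:\,h_i<t}v_i^\omega h_i.$$

Number the memory states so that $h_1\le\dots\le h_n$, and put $y_k=h_z+\theta_\omega\sum_{i<k}v_i^\omega h_i$. Then $h_k\le y_k$. This follows from the last display if $h_k>h_z$, and is trivial otherwise. Hence $y_{k+1}\le(1+\theta_\omega v^\omega_k)y_k$, and
$$H_\omega\le h_z\exp\Big(\theta_\omega\sum_iv^\omega_i\Big).$$
Finally, $\sum_\omega\sum_iv_i^\omega\le\sum_{i,j}\pi_iq_{ij}\Delta_{ij}\le M-1$ by Lemma A.1(ii). □

### A.4 Proof of Proposition 2

*Step 1: zero columns.* Every term in Lemma A.2 is nonnegative, and $\sum_i\pi_ih^\omega_i=1$. So $e^{-\theta_\omega M}\le h_i^\omega\le e^{\theta_\omega M}$. Throughout $\mathcal P$, each column $P(a\mid\cdot)$ is therefore either zero or strictly positive. In particular,
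$$C=\{a:P(a\mid0)>0\}=\{a:\alpha_a>0\},$$
and $X>0$. Also $|C|\le M$, since each mechanism uses at most $M$ actions.

*Step 2: the cost of evidence.* For an irreducible mechanism, multiplying Lemma A.2 by $\theta$ gives
$$\sum_\omega c_\omega\ln(H_\omega/h^\omega_z)\le B.\tag{A.5}$$
Average over $z$ with weights $\pi_z$. Jensen's inequality gives $\sum_z\pi_z\ln h_z^\omega\le0$, so $\sum_\omega c_\omega\ln H_\omega\le B$. Moreover $H_\omega\ge1$ for all $\omega$, and $H_a\ge\alpha_a/P(a\mid0)$ for $a\in C$. Hence
$$\sum_{a\in C}c_a\ln\frac{\alpha_a}{P(a\mid0)}\le B.\tag{A.6}$$
The same argument works for any subset of $C$, so (A.6) extends to $\mathcal P$ by continuity.

*Step 3: no memory state is too unlikely.* Return to an irreducible mechanism. The terms of (A.5) are nonnegative, so we may multiply them by $\alpha_\omega\le1$. Apply Jensen's inequality twice, with weights $c_\omega\alpha_\omega/X$ on $C$:
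$$\sum_{\omega\in C}c_\omega\alpha_\omega\ln H_\omega\ge-X\ln\frac{\sum_{\omega\in C}c_\omega P(\omega\mid0)}{X}\ge X\ln X,$$
$$\sum_{\omega\in C}c_\omega\alpha_\omega\ln h^\omega_z\le X\ln\frac{\sum_\omega c_\omega\alpha_\omega h_z^\omega}{X}.$$
It follows that $\sum_\omega c_\omega\alpha_\omega h^\omega_z\ge X^2e^{-B/X}$ for every $z$. Multiply by $\pi_z$ and sum over the memory states where action $a$ is taken:
$$\sum_\omega c_\omega\alpha_\omega P(a\mid\omega)\ge X^2e^{-B/X}P(a\mid0).\tag{A.7}$$
This also extends to $\mathcal P$. Summing over $a$ gives $X\ge X^2e^{-B/X}$, which is (1).

*Step 4: the first-order condition.* Fix an action $a$ and $t>0$. In an irreducible mechanism, multiply the probabilities of moving to another memory state by $\eta/t$ wherever $a$ is taken, and by $\eta$ elsewhere. Here $\eta>0$ is small. In every state, including $0$, this multiplies $P(a\mid\cdot)$ by $t$ and renormalizes.

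The operation is continuous on arrays, so it preserves $\mathcal P$. The resulting utility is
$$U(t)=\sum_{\omega\in\Omega}\frac{w_\omega\alpha_\omega\,t^{\mathbf 1\{\omega=a\}}}{1+(t-1)P(a\mid\omega)}.$$
At an optimal behavior $U'(1)=0$, that is,
$$w_a\alpha_a=\sum_\omega w_\omega\alpha_\omega P(a\mid\omega).\tag{A.8}$$
Since $w_a\le W$ and $w_\omega\ge1\ge c_\omega$, (A.7) and (A.8) imply
$$\frac{\alpha_a}{P(a\mid0)}\ge\frac{X^2e^{-B/X}}{W}\qquad\text{for every }a\in C.$$
Substituting into (A.6) proves (2). □

### A.5 Proof of Proposition 3

Every set of size $\lfloor\kappa\rfloor$ is affordable, and every affordable set has size at most $W\kappa$. So $\lfloor\kappa\rfloor\le\Gamma\le W^2\kappa$, and $\kappa\to\infty$.

Let $\tilde\Gamma$ be the maximum of $\sum_\omega w_\omega x_\omega$ over $x\in[0,1]^N$ subject to $\sum_\omega x_\omega\le M$ and $\sum_\omega c_\omega x_\omega\le\beta$. An extreme solution has at most two fractional coordinates. Hence $\Gamma\le\tilde\Gamma\le\Gamma+2W$.

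*Upper bound on utility.* If $X\ge\beta$, then $\ln X\ge(1-o(1))\ln B$. So (1) gives $X\le(1+o(1))\beta$ in all cases. Also $\sum_\omega\alpha_\omega\le|C|\le M$. After division by a factor $1+o(1)$, the vector $\alpha$ is feasible for $\tilde\Gamma$. Thus $U^*\le(1+o(1))\Gamma$.

*Lower bound on utility.* Let $A^*$ attain $\Gamma$, and fix $0<\varepsilon<1/(2W)$. Remove $\lceil\varepsilon W|A^*|\rceil$ states to obtain a proper subset $A$ of $\Omega$. Then $|A|\to\infty$, and
$$c(A)\le(1-\varepsilon)\beta,\qquad w(A)\ge(1-\varepsilon W^2)\Gamma-W.$$
Eventually $|A|\le W\beta\le B$, so Proposition 1 applies to $A$. Since $\varepsilon$ and $\delta$ are arbitrary, $U^*\ge(1-o(1))\Gamma$.

*The consideration set.* It suffices to argue along subsequences on which $X/\beta$ converges. The limit is at most $1$.

Suppose the limit is $1$. The bracket in (2) is then $(1+o(1))\ln B$, so $c(C)\le(1+o(1))\beta=(1+o(1))X$. This gives property 1. Property 3 follows from
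$$\sum_{\omega\in C}(1-\alpha_\omega)\le W\,(c(C)-X)=o(X),\qquad X\le|C|.$$

Suppose the limit is below $1$. I claim that $\sum_\omega\alpha_\omega\ge(1-o(1))\min\{N,M\}$. Otherwise, for some $\varepsilon>0$ and along a subsequence,
$$X\le(1-\varepsilon)\beta\qquad\text{and}\qquad\sum_\omega\alpha_\omega\le(1-\varepsilon)\min\{N,M\}.$$
We could then raise the coordinates of $\alpha$ by a total of $\varepsilon\kappa$ and remain feasible for $\tilde\Gamma$. This would give $\tilde\Gamma\ge U^*+\varepsilon\kappa$, contradicting the lower bound on utility.

Since $|C|\le\min\{N,M\}$, the claim gives property 3. It follows that $c(C)=(1+o(1))X$, which gives property 1.

In both cases, property 3 and Assumption 2 give $w(C)=(1+o(1))U^*$. This is property 2. □

### A.6 Proof of Corollary 1

Take an irreducible mechanism and a permutation $\psi$ of $\Omega$. Fix a small $\eta>0$. After a signal in $S_\omega$, move from $i$ to $j\ne i$ with probability $\eta\,r_{ij}^{\psi(\omega)}/F^0(S_\omega)$. After signals outside $\bigcup_\omega S_\omega$, multiply the old probabilities of moving by $\eta$.

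The informativeness is common, so (A.1) shows that the new stationary distribution in state $\omega$ is $\mu^{\psi(\omega)}$. Relabeling the actions therefore permutes the accuracies. The same holds for limits.

At an optimum, $w_\omega>w_{\omega'}$ must then imply $\alpha_\omega\ge\alpha_{\omega'}$, since otherwise a swap would raise utility. Because $C=\{\omega:\alpha_\omega>0\}$, the first statement follows.

Here $c(C)=|C|$, so Proposition 3 gives $|C|\le(1+o(1))\kappa$. If $|C|\le(1-\varepsilon)\kappa$ along a subsequence, we could add at least $\varepsilon\kappa-1$ states and still have an affordable set. This contradicts $w(C)=(1+o(1))\Gamma$. □

### A.7 Proof of Corollary 2

(i) By Corollary 1, $|C|/N=\min\{1,\theta/\ln(\theta N)\}+o(1)$. This differs from $\min\{1,\theta/\ln N\}$ by $o(1)$, as one checks along subsequences:

- If $\theta\to0$, both expressions vanish.
- If $\theta$ is bounded away from zero and at most $(\ln N)^2$, then $\ln(\theta N)\sim\ln N$.
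- If $\theta>(\ln N)^2$, both minima eventually equal $1$.

(ii) For fixed $\theta$, eventually $\kappa=\min\{N,\beta\}$, and $\kappa/N\to\min\{x,1\}$. Apply Proposition 3 and Corollary 1.

(iii) Write $V(M)$ for $U^*$. Let $V'(M)$ be the maximum of $\sum_{\omega<N}\alpha_\omega$ over $\mathcal P$. Put $k=\lceil\ln(12N)/\ln I\rceil$. I first show that
$$V(M+k)\ge V'(M)+\tfrac12.\tag{A.9}$$

Take an irreducible mechanism with at most $M$ memory states, and call all of them level $0$. Add levels $1,\dots,k$, each a single memory state with action $N$. Move up from level $j<k$ with probability $\eta a_j$ after signal $N$. Move down from level $j+1$ with probability $\eta a_j'$ after any signal, returning to a fixed old memory state when $j=0$. Otherwise follow the old rule at level $0$, and stay put at the other levels.

The level is a birth–death chain. Its stationary weights are $\sigma_jI^j$ in state $N$ and $\sigma_j$ in every other state. The positive numbers $\sigma_j$ can be chosen freely through $a_j$ and $a_j'$, and they do not depend on $\eta$. As $\eta\to0$, the distribution conditional on level $0$ tends to the old stationary distribution.

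Set $\sigma_0=1$ and $\sigma_k=1/(4N)$, and let the other weights vanish. In the limit $\alpha_N\ge3/4$, while the other accuracies fall by at most $1/4$ in total. This proves (A.9).

Suppose an optimal behavior with $M>k$ memory states ignores some state. By symmetry, we may take it to be state $N$. Then
$$V'(M)\ge V(M)\ge V'(M-k)+\tfrac12.$$
The function $V'$ is nondecreasing and at most $N$. Let $M_0=\lceil\bar M\rceil$. By (ii), $V'(M_0)\ge V(M_0)-1=N-o(N)$. The number of such $M\ge M_0$ is therefore at most
$$k+2\sum_{M\ge M_0+k}[V'(M)-V'(M-k)]\le k+2k\,[N-V'(M_0)]=o(N\ln N).\qquad\square$$

### A.8 Proof of Corollary 3

Prices are at least $1$, so the constraint $\sum_\omega x_\omega\le M$ in $\tilde\Gamma$ is redundant and $\beta\le M$. Since $\Omega$ is not affordable, $\beta<N$. Thus $\kappa=\beta$.

Let $x$ be the fractional solution obtained by filling the budget in decreasing order of the index. Put $\lambda'=\lambda/\theta\in[1,W^2]$. Then
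$$\tilde\Gamma-w(C)=\sum_\omega|w_\omega-\lambda'c_\omega|\,|x_\omega-\mathbf 1_C(\omega)|+\lambda'\,(\beta-c(C)).$$
By Proposition 3, the left side is $o(\kappa)$ and the last term is at least $-o(\kappa)$. So the sum is $o(\kappa)$. Each state counted in the corollary contributes at least $\varepsilon\lambda'c_\omega\ge\varepsilon/W$ to it. □

### A.9 Proof of Corollary 4

By Corollary 1, any optimal behaviors $P_1,P_2$ have consideration sets of sizes $(1+o(1))\kappa_1$ and $(1+o(1))\kappa_2$.

In case (i), these sets lie at opposite ends of one ranking, so they are disjoint for large $N$. For any two mechanisms, the frequency of agreement in state $\omega$ is at most $\sum_a\min\{P_1(a\mid\omega),P_2(a\mid\omega)\}$. This expression is continuous, and it is zero at every pair of optimal behaviors. By compactness, it tends to zero along $\epsilon$-optimal mechanisms as $\epsilon\to0$.

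In case (ii), the two sets share at least $(\varepsilon-o(1))N$ states. By property 3 of Proposition 3 and Markov's inequality, both accuracies are $1-o(1)$ on all but $o(N)$ of these states. The frequency with which both individuals are correct is at least the sum of their accuracies minus one. □
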